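# On the prediction performance of the Lasso: an oracle inequality that is tight up to universal constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequalities of Dalalyan, Hebiri and Lederer project out a subspace and require weighted multiples of the tuning parameter to dominate the remaining noise with high probability. We show that an exponentially small probability is enough, and that the resulting bound has the right order, with no logarithmic loss. For every design and every mean vector, it matches the prediction risk of the Lasso plus $\sigma^2/n$ times its degrees of freedom. It matches the prediction risk alone in the worst case over any cone of regression vectors, such as the sparse ones. Its slow rate form cannot be improved by any estimator, on any design. These comparisons hold up to universal factors in the bound and in the tuning parameter, and up to an additive term of order $\sigma^2/n$.

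## 1. Introduction

Oracle inequalities are the usual way of describing how well the Lasso predicts. Dalalyan, Hebiri and Lederer [10] made them sensitive to the correlations between the covariates by means of two devices: a projection of the noise and a weighted compatibility factor. Their bounds have since been refined [17] and complemented by lower bounds [2, 24]. In this paper, we sharpen their inequalities and prove that the sharpened versions can be reversed with universal constants.

We work in the Gaussian model
$$y=f^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),$$
with a deterministic design $X=(x^1,\dots,x^p)\in\mathbb R^{n\times p}$. Nothing is assumed about $X$ or $f^*$. The linear model of [10] is the case $f^*=X\beta^*$. For $\lambda>0$, the Lasso is a measurable choice of
$$\hat\beta_\lambda\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}.$$
With the prediction loss $\ell(\beta)=\frac1n\|X\beta-f^*\|_2^2$, we set
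$$R(\lambda)=\mathbf E\,\ell(\hat\beta_\lambda),\qquad \mathrm{df}(\lambda)=\sigma^{-2}\,\mathbf E[\xi^\top X\hat\beta_\lambda],\qquad Q(\lambda)=R(\lambda)+\frac{\sigma^2}{n}\mathrm{df}(\lambda).$$
The number $\mathrm{df}(\lambda)$ is the expected rank of the selected covariates [22]. When the solution is unique, it is the expected size of the selected model.

We make four contributions.

1. We show that the event on which the penalty dominates the noise need not be likely. A probability $e^{-m}$ costs only a term of order $\sigma^2m/n$. The resulting Theorems 2 and 4 contain Theorems 3 and 4 of [10], including their constants.

2. Our main result, Theorem 3, is a converse. The best bound $\mathcal B(\lambda)$ provided by Theorem 2 satisfies
$$\tfrac49\,Q(\tfrac32\lambda)\le\mathcal B(\lambda),\qquad \mathcal B(32\lambda)\le 4096\,Q(\lambda)+200\,\sigma^2/n$$
for all $X$, $f^*$ and $\lambda$. The weights achieving this are explicit. Corollary 1 gives a converse for the prediction risk alone.

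3. The slow rate form of the inequality can also be reversed at every $f^*$, and no other estimator satisfies a better inequality of that form (Theorem 5).

4. These converses rest on a geometric fact, Theorem 1. If a Gaussian vector is at mean squared distance $m\ge1$ from a symmetric polyhedron, then a fixed dilate of the polyhedron has a section of codimension $O(m)$ and Gaussian measure $e^{-O(m)}$.

We have not optimized the constants, and we do not address the data-driven choice of $\lambda$.

### 1.1. Notation

The vectors $g,g'$ are independent standard Gaussian vectors in $\mathbb R^n$. We write $\Pi_V$ for the orthogonal projector onto a subspace $V$, and $\Pi_T$ when $V$ is spanned by the columns indexed by $T\subset[p]$. The symbols $\odot$, $\mathbf 1$ and $\preceq$ denote the coordinatewise product, the vector of ones and the positive semidefinite order. Distances are Euclidean. For $t\in[0,\infty)^p$, let
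$$K(t)=\{z\in\mathbb R^n:\ |z^\top x^j|\le t_j\ \text{for all } j\},\qquad D(t)=\mathbf E\,\mathrm{dist}^2(g,K(t)).$$

### 1.2. Outline of the paper

Section 2 introduces the effective dimension that enters our bounds. Section 3 contains the oracle inequality and its converse, and Section 4 explains why the degrees of freedom appear. Slow rates are treated in Section 5. Earlier work is discussed in Section 6, and open questions in Section 7. Proofs are collected in Section 8.

## 2. An effective dimension for correlated covariates

In [10], the component of the noise in a subspace $V$ is paid for by $\dim V$, and the rest must belong to a set $K(t)$ with probability close to one. We allow any probability and charge its logarithm.

**Definition 1.** The *effective dimension* at level $t\in[0,\infty)^p$ is
$$d(t)=\inf_V\Big\{\dim V+2\log\frac1{\mathbf P\big((I_n-\Pi_V)g\in K(t)\big)}\Big\},$$
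where $V$ ranges over the linear subspaces of $\mathbb R^n$.

This quantity is nonincreasing in $t$ and at most $\operatorname{rank}X$. The Gaussian correlation inequality and the bound $\mathbf P(|g_1|>x)\le e^{-x^2/2}$ show that, for every $V$ and $m>0$,
$$d(t)\le\dim V+2m\quad\text{if}\quad t_j\ge\|(I_n-\Pi_V)x^j\|_2\sqrt{2\log(1+p/m)}\ \text{ for all } j.\tag{1}$$
Indeed, the probability in Definition 1 is then at least $(1+m/p)^{-p}\ge e^{-m}$.

**Theorem 1.** *For every design and every $t\in[0,\infty)^p$, we have $D(t)\le d(t)$. If all $t_j$ are positive, then*
$$d(8\sqrt2\,t)\le 200\,D(t)+100.$$

The first inequality follows from Talagrand's transportation inequality. The second is the substantial one. It turns approximate membership in $K(t)$ into exact membership, with constants that depend on neither $n$ nor $p$.

## 3. Fast rates without high-probability domination of the noise

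We first recall the result that we improve. Fix $T\subset[p]$ and $\delta\in(0,1/2)$, and suppose that the weights
$$w_j=\frac{\sigma}{n\lambda}\,\|(I_n-\Pi_T)x^j\|_2\sqrt{2\log(p/\delta)}\tag{2}$$
are smaller than one. Let $\bar\kappa$ be the largest constant such that
$$\|u_T\|_1-\sum_{j\notin T}(1-w_j)|u_j|\le\Big(\frac{|T|}{n\bar\kappa}\Big)^{1/2}\|Xu\|_2\qquad\text{for all }u.$$
Both parts of [10, Theorem 3] follow from the statement that, with probability at least $1-2\delta$,
$$\ell(\hat\beta_\lambda)\le\inf_{\bar\beta}\big\{\ell(\bar\beta)+4\lambda\|\bar\beta_{T^c}\|_1\big\}+\frac{2\lambda^2|T|}{\bar\kappa}+\frac{4\sigma^2(|T|+2\log(1/\delta))}{n}.\tag{3}$$
We keep this structure but leave the weights free.

**Definition 2.** Let $\bar\beta\in\mathbb R^p$, $w\in[0,1]^p$ and $\varepsilon,\Gamma\ge0$. The quadruple $(\bar\beta,w,\varepsilon,\Gamma)$ is *compatible* if
$$\|\bar\beta\|_1-\|\bar\beta+u\|_1+\|w\odot u\|_1\le2\varepsilon+\Gamma\,\frac{\|Xu\|_2}{\sqrt n}\qquad\text{for all }u\in\mathbb R^p.$$
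Taking the infimum over compatible quadruples, we set
$$\mathcal B(\lambda)=\inf\Big\{\ell(\bar\beta)+4\lambda\varepsilon+\Big(\lambda\Gamma+\sigma\sqrt{d(n\lambda w/\sigma)/n}\Big)^2\Big\}.$$

**Theorem 2.** *Let $\lambda>0$ and $\delta\in(0,1)$. For every compatible quadruple, with probability at least $1-\delta$,*
$$\ell(\hat\beta_\lambda)\le\ell(\bar\beta)+4\lambda\varepsilon+\Big(\lambda\Gamma+\frac{\sigma}{\sqrt n}\Big[\sqrt{d(n\lambda w/\sigma)}+\sqrt{2\log(1/\delta)}\Big]\Big)^2.\tag{4}$$
*Moreover, $R(\lambda)\le\mathcal B(\lambda)$ and $Q(\frac32\lambda)\le\frac94\mathcal B(\lambda)$.*

To recover (3), take the weights (2), $\varepsilon=\|\bar\beta_{T^c}\|_1$ and $\Gamma^2=|T|/\bar\kappa$. Compatibility follows from the triangle inequality. A union bound gives $d(n\lambda w/\sigma)\le|T|+2\log2$, and (4) at level $2\delta$ then implies (3).

Using (1) instead, one may replace $\log(p/\delta)$ by $\log(1+p/m)$ and use any subspace. For instance, let $X=\sqrt nI_n$ and let $\beta^*$ have $s$ very large entries and no other nonzero entry. Then (3) is at least of order $\sigma^2\min(1,s\log(n)/n)$, whereas $\inf_\lambda\mathcal B(\lambda)$ is at most of the known optimal order $\sigma^2s\log(1+n/s)/n$. So (3) admits no converse with universal constants. Theorem 2 does.

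**Theorem 3.** *For every design $X$, every $f^*\in\mathbb R^n$ and every $\lambda>0$,*
$$\mathcal B(32\lambda)\le4096\,Q(\lambda)+\frac{200\sigma^2}{n}.$$
*In particular,*
$$\frac49\inf_\lambda Q(\lambda)\le\inf_\lambda\mathcal B(\lambda)\le4096\inf_\lambda Q(\lambda)+\frac{200\sigma^2}n.$$

The proof identifies the oracle and the weights. They are $\bar\beta=\mathbf E\hat\beta_\lambda$ and
$$w_j=1-\frac{|z_0^\top x^j|}{2n\lambda},\qquad z_0=\mathbf E\big[X\bar\beta+\xi\ \big|\ \|X^\top(X\bar\beta+\xi)\|_\infty\le2n\lambda\big].\tag{5}$$
In words, $z_0$ is the mean of a response generated from $\bar\beta$, given that the Lasso with parameter $2\lambda$ selects nothing.

The degrees of freedom disappear if the amplitude of the signal is allowed to grow. We now display the mean vector in the notation.

**Corollary 1.** *If $f^*=X\beta^*$, then*
$$\mathcal B(48\lambda;f^*)\le9216\int_1^\infty R(\lambda;rf^*)\,\frac{dr}{r^2}+\frac{200\sigma^2}n.$$
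*Consequently, for every cone $\mathcal C\subset\mathbb R^p$, convex or not,*
$$\inf_\lambda\sup_{\beta^*\in\mathcal C}R(\lambda)\le\inf_\lambda\sup_{\beta^*\in\mathcal C}\mathcal B(\lambda)\le9216\inf_\lambda\sup_{\beta^*\in\mathcal C}R(\lambda)+\frac{200\sigma^2}n.$$

The $s$-sparse vectors form a cone, as do the vectors with a given support or sign pattern. On each such class, and for every design, Theorem 2 therefore gives the order of the worst-case prediction risk of the optimally tuned Lasso.

## 4. Limits of the converse: an example

At a single target, Theorem 3 is false with $R$ in place of $Q$.

**Example 1.** Let $n=k+1$, and write vectors as $(b_0,b')\in\mathbb R\times\mathbb R^k$. Take the columns $(M,v)$ with $v\in\{\pm1\}^k$, and $f^*=(Ma,0)$ with $a=\sigma/\sqrt k$. The least $\ell_1$-norm of a representation of $(\mu_0,\mu')$ is $\max(|\mu_0|/M,\|\mu'\|_\infty)$. Hence the error $b=X\hat\beta_\lambda-f^*$ minimizes
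$$\tfrac12\|\xi-b\|_2^2+n\lambda\max\big(|a+b_0/M|,\|b'\|_\infty\big).$$
Let $M\to\infty$ and then $\lambda\to\infty$. By dominated convergence, $b$ tends in $L^2$ to the vector formed by $\xi_0$ and the projection of $\xi'$ onto $[-a,a]^k$. In the limit,
$$R(\lambda)\le2\sigma^2/n,\qquad \mathrm{df}(\lambda)=1+k\,\mathbf P(|g_1|\le k^{-1/2})\ge0.6\sqrt k.$$
The same limits hold at $48\lambda$. Since $\mathcal B(32\lambda)\ge\frac49Q(48\lambda)$, the ratio of $\mathcal B(32\lambda)$ to $R(\lambda)+\sigma^2/n$ is unbounded.

Thus the bound $\mathcal B$ always controls the size of the selected model as well as the risk, and a converse valid at every target has to account for both.

## 5. "Slow" rates and their optimality

Constant weights give a bound that needs no compatibility condition.

**Theorem 4.** *Let $\lambda>0$, $\gamma\ge1$, $\delta\in(0,1)$ and $d_\gamma=d(n\lambda\mathbf 1/(\gamma\sigma))$. With probability at least $1-\delta$,*
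$$\ell(\hat\beta_\lambda)+\frac{2(\gamma-1)\lambda}\gamma\|\hat\beta_\lambda\|_1\le\inf_{\bar\beta}\Big\{\ell(\bar\beta)+\frac{2(\gamma+1)\lambda}\gamma\|\bar\beta\|_1\Big\}+\frac{\sigma^2}n\Big(\sqrt{d_\gamma}+\sqrt{2\log(1/\delta)}\Big)^2.$$
*The inequality holds in expectation with the last term replaced by $\sigma^2d_\gamma/n$.*

Theorem 4 of [10] assumes $\lambda\ge\gamma\sigma\rho_T\sqrt{2\log(p/\delta)/n}$, where $\rho_T=n^{-1/2}\max_j\|(I_n-\Pi_T)x^j\|_2$. In that case $d_\gamma\le|T|+2\log2$, and it follows by applying our result at level $2\delta$.

**Example 2 (total variation).** Let $X_{ij}=1$ for $i\ge j$ and $0$ otherwise, so that $\|\beta\|_1$ is the total variation $\|X\beta\|_{\rm TV}$ used in [10]. The variables $g^\top x^j$ have the joint law of a Brownian motion $W$ observed at the times $n,\dots,1$. Optional stopping of the martingale $e^{\pi^2s/(8t^2)}\cos(\pi W_s/(2t))$ gives
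$$\mathbf P\big(\sup\nolimits_{s\le n}|W_s|\le t\big)\ge e^{-\pi^2n/(8t^2)}.$$
Hence $d(t\mathbf 1)\le\pi^2n/(4t^2)$. Taking $\gamma=1$ and $\lambda^3=\pi^2\sigma^4/(8n^2L)$ for some $L>0$, we obtain
$$R(\lambda)\le\inf_{\|f\|_{\rm TV}\le L}\frac1n\|f-f^*\|_2^2+3\Big(\frac{\pi\sigma^2L}n\Big)^{2/3}.$$
This is the classical rate, without the logarithmic factor of the corresponding bound in [10].

For the converse we fix $\gamma=2$ and write
$$P(\lambda)=\mathbf E\big[\ell(\hat\beta_\lambda)+\lambda\|\hat\beta_\lambda\|_1\big],\qquad \mathcal S(\lambda)=\inf_{\bar\beta}\big\{\ell(\bar\beta)+3\lambda\|\bar\beta\|_1\big\}+\frac{\sigma^2}n\,d\Big(\frac{n\lambda}{2\sigma}\mathbf 1\Big).$$
Theorem 4 states that $P(\lambda)\le\mathcal S(\lambda)$.

**Theorem 5.** *Let $X$ be any design and $\lambda>0$.*

*(a) For every $f^*$, we have $\mathcal S(24\lambda)\le272\,P(\lambda)+100\sigma^2/n$.*

*(b) Suppose that an estimator $\tilde\beta$ satisfies, for every $f^*=X\beta^*$,*
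$$\mathbf E\big[\ell(\tilde\beta)+\lambda\|\tilde\beta\|_1\big]\le\inf_{\bar\beta}\big\{\ell(\bar\beta)+3\lambda\|\bar\beta\|_1\big\}+\Delta.\tag{6}$$
*Then the Lasso $\hat\beta_{96\lambda}$ satisfies (6) with $96\lambda$ in place of $\lambda$ and $1800\Delta+100\sigma^2/n$ in place of $\Delta$.*

## 6. Discussion

### 6.1. Relation to earlier upper bounds

The argument giving a leading constant one comes from [14, 20], and the projection and the weights come from [10]. Ortelli and van de Geer [17] enlarged the projection space and bounded weighted compatibility through interpolating vectors. Our $z_0$ plays the role of such a vector.

Bellec and Tsybakov [4] used Gaussian concentration to make $\lambda$ independent of $\delta$. Tuning at the level $\sqrt{\log(p/s)}$ is analyzed in [2, 3], and Stein's formula is applied to the size of the Lasso model in [5]. Oymak and Hassibi [18] bound the risk by the mean squared distance from the noise to a subdifferential. Given these works, Theorems 2 and 4 are a short step. The main novelty is the proof that they are tight.

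### 6.2. Relation to earlier lower bounds

Bellec [2] bounds the risk from below by the noise barrier, whose second moment is $\sigma^2D(n\lambda\mathbf 1/\sigma)$. For large signals, he also gives a lower bound through the unweighted compatibility factor. His upper bound uses a different compatibility factor. Van de Geer [24] obtains matching bounds under beta-min conditions and asks what happens without such conditions or without sparsity. Theorem 3 needs neither.

The formula of [18] is exact in the limit of vanishing noise. The results of [9, 25] locate the loss at the maximizer of an expected supremum that depends on $f^*$. These descriptions do not separate a deterministic compatibility condition from the contribution of the noise, as $\mathcal B$ does.

### 6.3. Origin of the geometric arguments

Symmetrization about a barycenter follows Milman and Pajor [16]. Optimizing a Gaussian measure over linear images follows Bobkov [6]. Lemma 1 below is a matrix version of a consequence of Borell's reverse hypercontractivity [7]. A passage from Euclidean enlargements to Gaussian measure, with exponents proportional to the dimension, appears in discrepancy theory [13]. In Theorem 1, the exponent may be arbitrarily small compared with $n$.

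## 7. Conclusions

The projection and the weights of [10] suffice to describe the Lasso up to universal constants, once the domination event is allowed to be rare. Two questions remain open. The first is whether the subspace in Definition 1 can always be spanned by covariates, as in [10]. The second is whether the small-ball probability can be replaced, without a logarithmic loss, by a product of one-dimensional probabilities over an auxiliary dictionary.

## 8. Proofs

We freely use Gaussian integration by parts, concentration and Poincaré inequalities, and the log-concavity of Gaussian measures. We also use the following facts.

**(F1)** Let $K=K(n\lambda\mathbf 1)$. By the Karush–Kuhn–Tucker conditions, the residual $\hat z=y-X\hat\beta_\lambda$ is the projection of $y$ onto $K$, and $\hat z^\top X\hat\beta_\lambda=n\lambda\|\hat\beta_\lambda\|_1$. This projection is the $1$-Lipschitz gradient of a convex function.

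**(F2)** Let $S,S'$ be closed symmetric convex sets and $\zeta$ a centered Gaussian vector. Then $\mathbf P(\zeta\in S+a)\le\mathbf P(\zeta\in S)$ for all $a$, and $\mathbf P(\zeta\in S)$ is nonincreasing in the covariance of $\zeta$ [1]. Moreover, $\mathbf P(\zeta\in S\cap S')\ge\mathbf P(\zeta\in S)\mathbf P(\zeta\in S')$ [19].

**(F3)** For a closed set $S$, we have $\mathbf E\,\mathrm{dist}^2(g,S)\le2\log(1/\mathbf P(g\in S))$. This is the transportation inequality of [21] applied to the law of $g$ given $g\in S$.

**(F4)** If $\Omega$ is a nonempty closed subset of the unit sphere and $G$ is a $k\times n$ standard Gaussian matrix, then [12]
$$\mathbf E\min_{u\in\Omega}\|Gu\|_2\ge\frac k{\sqrt{k+1}}-\mathbf E\max_{u\in\Omega}g^\top u.$$

**(F5)** For symmetric $n\times n$ matrices $A_i$, we have $\mathbf E\operatorname{tr}\exp(\sum_ig_iA_i-\frac12\sum_iA_i^2)\le n$ [23, Lemmas 3.4 and 4.3].

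**(F6)** Let $C$ be closed and convex with nonempty interior, let $\theta\in\mathbb R^n$, and let $\nu$ be the law of $\theta+g$ given $\theta+g\in C$. There is a unique gradient of a convex function, $\Theta:\mathbb R^n\to C$, such that $\Theta(g)\sim\nu$, and it is $1$-Lipschitz [8, 11]. Write $\phi$ and $\phi_\nu$ for the densities of $g$ and $\nu$. Almost everywhere, $J=\nabla\Theta$ satisfies $\phi_\nu(\Theta)\det J=\phi$ [15], and hence $0\prec J\preceq I_n$.

Finally, let $\Xi:\mathbb R^n\to C$ be the Lipschitz gradient of a convex function, with $\nabla\Xi\succ0$ almost everywhere. Its fibers are convex, so it is injective on the set where $\nabla\Xi$ exists and is nonsingular. The area formula gives
$$\int h(\Xi(x))\det\nabla\Xi(x)\,dx\le\int_Ch\qquad\text{for all measurable }h\ge0.\tag{7}$$

### 8.1. Two lemmas

**Lemma 1.** *Let $J$ be a measurable map on $\mathbb R^n$ with values in the symmetric matrices satisfying $0\prec J\preceq I_n$. Set $M(x)=\mathbf EJ((x+g')/\sqrt2)$. Then*
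$$\mathbf E\log\det M(g)\ge2\log\det\mathbf EJ(g).$$

*Proof.* We may assume $J\succeq\eta I_n$ for some $\eta>0$. The general case follows by considering $(1-\eta)J+\eta I_n$ and using monotone convergence.

For $s\in[0,1/2]$, put $M_s(x)=\mathbf EJ(x+\sqrt{1-s}\,g')$. With $W$ a standard Brownian motion in $\mathbb R^n$, put $e(s)=-\mathbf E\log\det M_s(W_s)$. The function $M_s$ is smooth with bounded derivatives, and $M_s(W_s)$ is a martingale. Itô's formula gives
$$e'(s)=\frac12\,\mathbf E\sum_i\operatorname{tr}\big[(M_s^{-1/2}\,\partial_iM_s\,M_s^{-1/2})^2\big](W_s).$$
Fix $s$ and $x$, and write
$$N=M_s(x)^{-1/2}J(x+\sqrt{1-s}\,g')M_s(x)^{-1/2},\qquad A_i=\mathbf E[g_i'N].$$
Then $\mathbf EN=I_n$, $N\preceq M_s(x)^{-1}$ and $M_s^{-1/2}\partial_iM_sM_s^{-1/2}=A_i/\sqrt{1-s}$.

Apply Klein's inequality $\operatorname{tr}(NH)\le\operatorname{tr}(N\log N-N+e^H)$ to $H=\sum_ig_i'A_i-\frac12\sum_iA_i^2$ and take expectations. By (F5) and the operator monotonicity of the logarithm,
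$$\frac12\sum_i\operatorname{tr}A_i^2\le\mathbf E\operatorname{tr}(N\log N)\le\mathbf E\operatorname{tr}\big(N\log M_s(x)^{-1}\big)=-\log\det M_s(x).$$
Therefore $e'(s)\le e(s)/(1-s)$. This yields $e(1/2)\le2e(0)$, which is the claim. ∎

**Lemma 2.** *Let $S$ be a closed symmetric convex set with nonempty interior, and let $\Sigma$ be the covariance of $g$ given $g\in S$. Then*
$$\Sigma\preceq I_n,\qquad \mathbf E\,\mathrm{dist}^2(g,S)\le\operatorname{tr}(I_n-\Sigma),\qquad \mathbf P(g\in\sqrt2S)\ge(\det\Sigma)^2.$$

*Proof.* Take $\Theta$ and $J$ from (F6) with $C=S$ and $\theta=0$. By uniqueness, $\Theta$ is odd. The Poincaré inequality gives $\Sigma\preceq\mathbf EJ^2\preceq\mathbf EJ\preceq I_n$. Integration by parts then gives
$$\mathbf E\|g-\Theta(g)\|_2^2=n-2\operatorname{tr}\mathbf EJ+\operatorname{tr}\Sigma\le\operatorname{tr}(I_n-\Sigma),$$
which proves the second claim.

Next, $\Xi(x)=\sqrt2\,\mathbf E\,\Theta((x+g')/\sqrt2)$ is the gradient of a convex function and takes values in $\sqrt2S$. Its Jacobian is the matrix $M(x)$ of Lemma 1. Since $\Xi$ is odd and $1$-Lipschitz, $\phi(\Xi(x))\ge\phi(x)$. By (7), Jensen's inequality and Lemma 1,
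$$\mathbf P(g\in\sqrt2S)\ge\mathbf E\det M(g)\ge(\det\mathbf EJ)^2\ge(\det\Sigma)^2.\qquad∎$$

### 8.2. Proof of Theorem 1

Let $S=K(t)$ and $m=D(t)$. For every subspace $V$,
$$\mathrm{dist}^2(g,S)\le\|\Pi_Vg\|_2^2+\mathrm{dist}^2\big((I_n-\Pi_V)g,\,S\cap V^\perp\big).$$
Applying (F3) in $V^\perp$ gives $m\le d(t)$.

Now let all $t_j$ be positive, so that $S$ has nonempty interior. If $m=0$, then $S=\mathbb R^n$ and there is nothing to prove. Assume $m>0$.

*Step 1: a covering.* Let $\Omega$ be the set of unit vectors $u$ with $\sup_{z\in S}u^\top z\le\sqrt m$. For such $u$, we have $g^\top u\le\sqrt m+\mathrm{dist}(g,S)$. Hence $\mathbf E\max_{u\in\Omega}g^\top u\le2\sqrt m$.

Put $k=\lceil4m\rceil+1$. Since $k/\sqrt{k+1}>\sqrt{k-1}\ge2\sqrt m$, (F4) provides a $k\times n$ matrix whose kernel misses $\Omega$. Let $E$ be its row space, or $E=\{0\}$ if $\Omega$ is empty. The closed convex set $S+E$ contains the centered ball of radius $\sqrt m$. Otherwise, a separating unit vector would belong to $\Omega\cap E^\perp$.

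Let $L=\{z:\mathrm{dist}(z,S)\le2\sqrt m\}$. Then $L\subset3S+E$, and $\mathbf P(g\in L)\ge3/4$ by Markov's inequality. Consequently,
$$8S\cap L\subset3S+(11S\cap E).$$
By the volume argument in $E$, modulo the largest subspace contained in $S\cap E$, the set $11S\cap E$ is covered by $23^k$ translates of $S\cap E$. So $8S\cap L$ is covered by $23^k$ translates of $4S$.

*Step 2: a bound valid for all smaller covariances.* Let $\Lambda\succeq I_n$ and $\zeta=\Lambda^{-1/2}g$. By Step 1 and (F2),
$$\tfrac34\,\mathbf P(\zeta\in8S)\le\mathbf P(\zeta\in8S\cap L)\le23^k\,\mathbf P(\zeta\in4S).$$
Let $S_\Lambda=8\Lambda^{1/2}S$, and let $\Sigma_\Lambda$ be the covariance of $g$ given $g\in S_\Lambda$. The function $\varphi(r)=\log\mathbf P(g\in rS_\Lambda)$ is concave on $(0,\infty)$. A change of variables shows that $\varphi'(1)=\operatorname{tr}(I_n-\Sigma_\Lambda)$. Since $k\le4m+2$,
$$\operatorname{tr}(I_n-\Sigma_\Lambda)\le2\big(\varphi(1)-\varphi(\tfrac12)\big)\le2k\log23+2\log\tfrac43\le25.1\,m+13.2.\tag{8}$$

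*Step 3: choice of the subspace.* Minimize
$$\Psi(\Lambda)=-\log\mathbf P(\Lambda^{-1/2}g\in8S)+\tfrac14\log\det\Lambda\qquad\text{over }\Lambda\succeq I_n.$$
The first term is nonnegative and the second is coercive on this set, so a minimizer $\Lambda$ exists. Differentiating the Gaussian density gives
$$\nabla\Psi(\Lambda)=\tfrac12\Lambda^{-1/2}\big(\Sigma_\Lambda-\tfrac12I_n\big)\Lambda^{-1/2}.$$
The first-order conditions are $\nabla\Psi(\Lambda)\succeq0$ and $\operatorname{tr}[\nabla\Psi(\Lambda)(\Lambda-I_n)]=0$. Hence $\nabla\Psi(\Lambda)$ vanishes on the range $V$ of $\Lambda-I_n$. This subspace is invariant under $\Lambda^{\pm1/2}$, so $\Sigma_\Lambda v=v/2$ for $v\in V$. Together with Lemma 2, we also have $\frac12I_n\preceq\Sigma_\Lambda\preceq I_n$.

Write $\tau=\operatorname{tr}(I_n-\Sigma_\Lambda)$. Then $\dim V\le2\tau$. Since $-\log x\le(2\log2)(1-x)$ on $[\frac12,1]$, we have $-\log\det\Sigma_\Lambda\le2\tau\log2$. Finally, $I_n-\Pi_V\preceq\Lambda^{-1}$. By (F2) and Lemma 2,
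$$\mathbf P\big((I_n-\Pi_V)g\in8\sqrt2S\big)\ge\mathbf P(g\in\sqrt2S_\Lambda)\ge e^{-4\tau\log2}.$$
Thus $d(8\sqrt2\,t)\le(2+8\log2)\tau$, which is at most $200m+100$ by (8). ∎

### 8.3. Proofs of Theorems 2 and 4

Let $u=\hat\beta_\lambda-\bar\beta$. By (F1), $\hat z^\top Xu\ge n\lambda(\|\hat\beta_\lambda\|_1-\|\bar\beta\|_1)$. Expanding the squares gives the standard inequality
$$\ell(\hat\beta_\lambda)\le\ell(\bar\beta)-\tfrac1n\|Xu\|_2^2+\tfrac2n\xi^\top Xu+2\lambda\big(\|\bar\beta\|_1-\|\bar\beta+u\|_1\big).\tag{9}$$
Let $\varrho=\mathrm{dist}(\xi/\sigma,K(n\lambda w/\sigma))$. Theorem 1 gives $\mathbf E\varrho^2\le d(n\lambda w/\sigma)$. By concentration, $\varrho\le(\mathbf E\varrho^2)^{1/2}+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. Splitting $\xi/\sigma$ into its projection onto $K(n\lambda w/\sigma)$ and a remainder, we get, for every $u$,
$$\tfrac1n\xi^\top Xu\le\lambda\|w\odot u\|_1+\tfrac{\sigma\varrho}n\|Xu\|_2.\tag{10}$$

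For a compatible quadruple, the last two terms of (9) therefore sum to at most
$$4\lambda\varepsilon+2A\,\frac{\|Xu\|_2}{\sqrt n},\qquad\text{where } A=\lambda\Gamma+\frac{\sigma\varrho}{\sqrt n}.$$
Hence $\ell(\hat\beta_\lambda)\le\ell(\bar\beta)+4\lambda\varepsilon+A^2$. This proves (4) and $R(\lambda)\le\mathcal B(\lambda)$.

Now write (9) for the parameter $\frac32\lambda$, with $u=\hat\beta_{3\lambda/2}-\bar\beta$, and add $\frac1n\xi^\top Xu$ to both sides. The last two terms become $\frac32$ times the expression just bounded, so
$$\ell(\hat\beta_{3\lambda/2})+\tfrac1n\xi^\top Xu\le\ell(\bar\beta)+6\lambda\varepsilon+\tfrac94A^2.$$
Taking expectations gives $Q(\frac32\lambda)\le\frac94\mathcal B(\lambda)$.

For Theorem 4, insert (10) with $w=\mathbf 1/\gamma$ into (9). Then use $\|u\|_1\le\|\bar\beta\|_1+\|\hat\beta_\lambda\|_1$ and $2\sigma\varrho\|Xu\|_2-\|Xu\|_2^2\le\sigma^2\varrho^2$. ∎

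### 8.4. Proof of Theorem 3

By scaling we may take $\sigma=1$ and $\xi=g$. Let $K=K(n\lambda\mathbf 1)$, and regard the residual $\hat z$ as a function of $g$. By (F1), its Jacobian $J'$ is symmetric and satisfies $0\preceq J'\preceq I_n$. Put
$$b=X\hat\beta_\lambda-f^*=g-\hat z,\qquad r=\mathbf E\|b\|_2^2,\qquad F=\mathbf E[g^\top b]=\mathbf E\operatorname{tr}(I_n-J').$$
Thus $nQ(\lambda)=r+F$.

Since $\lambda\|\hat\beta_\lambda\|_1\le\|y\|_2^2/(2n)$, we can define $\bar\beta=\mathbf E\hat\beta_\lambda$ and $\theta=X\bar\beta$. Jensen's inequality gives $n\ell(\bar\beta)=\|\mathbf E\hat z\|_2^2\le r$. By (F1),
$$n\lambda\|\bar\beta\|_1-\theta^\top\mathbf E\hat z\le\mathbf E\big[\hat z^\top(X\hat\beta_\lambda-\theta)\big]=\mathbf E\big[(g-b)^\top(b-\mathbf Eb)\big]\le F.\tag{11}$$

Take $\nu$, $\Theta$ and $J$ from (F6), with this $\theta$ and $C=2K$. The mean of $\nu$ is the vector $z_0$ of (5). It lies in the interior of $2K$, so the weights (5) belong to $(0,1]$. Put
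$$\tau=\mathbf E\operatorname{tr}(I_n-J)\ge0,\qquad G=2n\lambda\|\bar\beta\|_1-\theta^\top z_0\ge0.$$

*Step 1: comparison of $\nu$ with the Lasso residual.* We claim that
$$2\tau+\|z_0-\mathbf E\hat z\|_2^2+G\le r+4F.\tag{12}$$
For $\eta\in(0,\frac12)$, the map $\Xi=(1-\eta)\Theta+2\eta\hat z$ takes values in $2K$ and satisfies the assumptions of (7). Using (7) with $h=\phi_\nu$, and the identity in (F6), we find
$$\mathbf E\Big[\frac{\phi_\nu(\Xi)\det\nabla\Xi}{\phi_\nu(\Theta)\det J}\Big]\le1.$$
By Jensen's inequality,
$$\mathbf E\log\det\big((1-\eta)I_n+2\eta J^{-1/2}J'J^{-1/2}\big)\le\tfrac12\mathbf E\big[\|\Xi-\theta\|_2^2-\|\Theta-\theta\|_2^2\big].$$
The logarithm on the left is at least $n\log(1-\eta)$. We may therefore divide by $\eta$ and let $\eta\to0$, using Fatou's lemma:
$$2\,\mathbf E\operatorname{tr}(J^{-1}J')-n\le\mathbf E\big[(\Theta-\theta)^\top(2\hat z-\Theta)\big].\tag{13}$$

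Since $J^{-1}\succeq I_n+(I_n-J)$ and $0\preceq I_n-J\preceq I_n$,
$$\operatorname{tr}(J^{-1}J')\ge\operatorname{tr}J'+\operatorname{tr}\big((I_n-J)J'\big)\ge\operatorname{tr}J'+\operatorname{tr}(I_n-J)-\operatorname{tr}(I_n-J').$$
So the left side of (13) is at least $n-4F+2\tau$.

On the right side, we use $\Theta^\top(2\hat z-\Theta)=\|\hat z\|_2^2-\|\hat z-\Theta\|_2^2$ and $\mathbf E\|\hat z\|_2^2=n-2F+r$. By (11), $\theta^\top(2\mathbf E\hat z-z_0)\ge G-2F$. So the right side of (13) is at most $n+r-\|z_0-\mathbf E\hat z\|_2^2-G$. This proves (12).

*Step 2: the effective dimension of the weights.* Integration by parts gives
$$0\le\mathbf E\|\Theta-z_0-g\|_2^2=\operatorname{tr}\operatorname{Cov}(\nu)-2(n-\tau)+n,$$
that is, $n-\operatorname{tr}\operatorname{Cov}(\nu)\le2\tau$.

Let $Z,Z'$ be independent with law $\nu$, and set $U=(Z+Z')/2$ and $Y=(Z-Z')/\sqrt2$. The density of $(U,Y)$ is proportional to $\exp(-\|U-\theta\|_2^2-\|Y\|_2^2/2)$ on the set where $U\pm Y/\sqrt2\in2K$. Hence, given $U=u$, the vector $Y$ is a standard Gaussian conditioned on the symmetric set
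$$S_u=\big\{z:\ |u^\top x^j|+|z^\top x^j|/\sqrt2\le2n\lambda\ \text{ for all }j\big\}.$$
Almost surely, $S_U$ has nonempty interior.

Let $H(u)=\mathbf E\,\mathrm{dist}^2(g,S_u)$. The set $\{(u,z):z\in S_u\}$ is convex, so $H$ is convex on $2K$. By Jensen's inequality and Lemma 2,
$$H(z_0)\le\mathbf EH(U)\le n-\mathbf E\|Y\|_2^2=n-\operatorname{tr}\operatorname{Cov}(\nu)\le2\tau.$$
Since $S_{z_0}=K(2\sqrt2\,n\lambda w)$, Theorem 1 yields
$$d(32n\lambda w)\le400\tau+100.\tag{14}$$

*Step 3: compatibility.* Put $v=z_0/(2n\lambda)$, so that $|v^\top x^j|=1-w_j$, and set
$$\varepsilon=\|\bar\beta\|_1-v^\top X\bar\beta=\frac G{2n\lambda},\qquad\Gamma=\sqrt n\,\|v\|_2.$$
For every $\beta$, we have $v^\top X\beta\le\|\beta\|_1-\|w\odot\beta\|_1$. In particular, $\|w\odot\bar\beta\|_1\le\varepsilon$. Applying the same inequality to $\beta=\bar\beta+u$, we obtain
$$\|\bar\beta\|_1-\|\bar\beta+u\|_1+\|w\odot u\|_1\le\|\bar\beta\|_1+\|w\odot\bar\beta\|_1-v^\top X(\bar\beta+u)\le2\varepsilon+\|v\|_2\|Xu\|_2.$$
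Thus $(\bar\beta,w,\varepsilon,\Gamma)$ is compatible.

We conclude with (12), (14) and $\|z_0\|_2^2\le2r+2\|z_0-\mathbf E\hat z\|_2^2$:
$$\begin{aligned}
n\mathcal B(32\lambda)&\le r+64G+\Big(16\|z_0\|_2+\sqrt{400\tau+100}\Big)^2\\
&\le1025\,r+1024\big(2\tau+\|z_0-\mathbf E\hat z\|_2^2+G\big)+200\\
&\le4096(r+F)+200.
\end{aligned}$$
The statement about the infima follows from this and Theorem 2. ∎

### 8.5. Proof of Corollary 1

Let $K=K(n\lambda\mathbf 1)$. Since $f^*=X\beta^*$, the maximum $h$ of $z^\top f^*$ over the polyhedron $K$ is finite and attained. For $r\ge1$, put
$$\psi(r)=\min_{z\in K}\big\{\|\xi-z\|_2^2+2r(h-z^\top f^*)\big\}.$$
The unique minimizer $z_r$ is the projection of $rf^*+\xi$ onto $K$. By (F1), $\mathbf E\|\xi-z_r\|_2^2=nR(\lambda;rf^*)$. The function $\psi$ is bounded, and $\psi'(r)=2(h-z_r^\top f^*)$. Hence $-(\psi(r)/r)'=\|\xi-z_r\|_2^2/r^2$, and
$$\mathbf E\psi(1)=n\int_1^\infty R(\lambda;rf^*)\,\frac{dr}{r^2}.$$

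Now let $\hat z$ be the residual and $b=\xi-\hat z$ the error of the Lasso with parameter $\frac32\lambda$, at the target $f^*$. For $z\in K$, the projection property gives $(f^*+b)^\top(\hat z-\frac32z)\ge0$. Also, $\hat z^\top f^*\le\frac32h$. Therefore
$$\|b\|_2^2\le b^\top(\xi-\tfrac32z)+\tfrac32(h-z^\top f^*).$$
Taking $z=z_1$, we find
$$\|b\|_2^2+\xi^\top b\le3b^\top(\xi-z_1)-\|b\|_2^2+3(h-z_1^\top f^*)\le\tfrac94\psi(1).$$
So $nQ(\frac32\lambda)\le\frac94\mathbf E\psi(1)$, and Theorem 3 applied at $\frac32\lambda$ gives the first claim. The second follows because $\int_1^\infty r^{-2}dr=1$ and $R\le\mathcal B$. ∎

### 8.6. Proof of Theorem 5

(a) We have $\inf_{\bar\beta}\{\ell(\bar\beta)+72\lambda\|\bar\beta\|_1\}\le72P(\lambda)$. By (F1),
$$n\ell(\hat\beta_\lambda)=\|\xi-\hat z\|_2^2\ge\mathrm{dist}^2(\xi,K(n\lambda\mathbf 1)),$$
which is the noise barrier of [2]. Since $12\ge8\sqrt2$, Theorem 1 gives $d(12n\lambda\mathbf 1/\sigma)\le200\,nP(\lambda)/\sigma^2+100$. Combining the two bounds proves the claim.

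(b) By (F1), for all $f\in\mathbb R^n$ and $c>0$,
$$\min_\beta\big\{\|X\beta-f\|_2^2+2c\|\beta\|_1\big\}=\|f\|_2^2-\mathrm{dist}^2(f,K(c\mathbf 1)).\tag{15}$$
Let $\Pi$ be the projector onto the range of $X$. The distance in (15) depends on $f$ only through $\Pi f$.

Draw $f^*\sim\mathcal N(0,\frac{\sigma^2}8\Pi)$. The posterior mean $\mu=\Pi y/9$ has the same law as $f^*/3$, and
$$\mathbf E\|X\tilde\beta-f^*\|_2^2=\mathbf E\|X\tilde\beta-\mu\|_2^2+\mathbf E\|f^*\|_2^2-\mathbf E\|\mu\|_2^2.$$
Integrating (6) with respect to the prior and applying (15) on both sides, we obtain
$$n\Delta\ge\mathbf E\,\mathrm{dist}^2\big(f^*,K(\tfrac32n\lambda\mathbf 1)\big)-\mathbf E\,\mathrm{dist}^2\big(\mu,K(\tfrac12n\lambda\mathbf 1)\big)=\Big(1-\frac19\Big)\frac{\sigma^2}8\,D\Big(\frac{3\sqrt2\,n\lambda}\sigma\mathbf 1\Big).$$
By Theorem 1, $d(48n\lambda\mathbf 1/\sigma)\le1800\,n\Delta/\sigma^2+100$. The claim now follows from $P(96\lambda)\le\mathcal S(96\lambda)$. ∎
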